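# A Direct Approach to Identifiability in Independent Component Analysis using Third Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eloyan and Ghosh (2011) proposed to identify the Independent Component Analysis model, with a mixing matrix of full column rank and gaussian noise, by requiring the standardized sources to have positive and increasing third moments. Their proof relies on a characterization theorem of Kagan, Linnik and Rao. This paper gives a short self-contained proof, which compares coefficients in one moment identity and then cancels a gaussian factor. Two representations of the data have the same mixing matrix and source distributions exactly when their noise covariances agree. This is automatic if there is no noise, or if no source in either representation has a gaussian component. It can fail for sources that are merely nongaussian. For the noise free model with bounded source densities, we also prove consistency of the likelihood estimate based on standardized gaussian mixtures that converge in Kullback-Leibler discrepancy. Here the sample size must tend to infinity first, or the bandwidths must decrease slowly enough. An example shows that some such restriction is needed.

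**Keywords:** Identifiability; Mixture Density Estimation; Skewness; Source Separation

## 1 Introduction

Independent Component Analysis (ICA) explains a multivariate observation as a linear mixture of hidden independent variables. The mixing coefficients can be interpreted or estimated only if the distribution of the data determines them. We consider the model

$$X = AS+E, \tag{1}$$

where $A$ is an $n\times m$ matrix of full column rank, $S=(s_1,\ldots,s_m)^\top$ has independent components, and $E$ is a centered gaussian vector independent of $S$. The covariance of $E$ is arbitrary, and the noise free case $E=0$ is included.

Rescaling or relabeling the sources gives another representation of the same data (Comon, 1994). To remove this freedom, Eloyan and Ghosh (2011) assume that third moments exist and that

$$\mathbb E(s_j)=0,\quad \mathbb E(s_j^2)=1\quad (j=1,\ldots,m),\qquad 0<\mathbb E(s_1^3)<\cdots<\mathbb E(s_m^3). \tag{2}$$

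Their main result, Theorem 2.2, asserts that $A$ and the distribution of $S$ are then unique. Their estimator and its consistency, Theorem 3.1, are built on it.

The substantial step is to show that two mixing matrices have the same columns up to order and scale. Eloyan and Ghosh take this from Kagan et al. (1973). Forré (2026) gives a complete account of that theory, based on finite differences and the theorem of Marcinkiewicz. His Theorem 6.12 covers the noisy model for sources without gaussian components, and needs no skewness.

Shorter routes exist under additional assumptions. For skewed sources one can invoke uniqueness of the decomposition of the third moment tensor. Schneider et al. (2026) do this through the theorem of Kruskal (1977). Jennrich's theorem (Harshman, 1970) would also suffice. It is usually proved by simultaneous diagonalization, and Koiran and Oliveira (2025) derive it from rank arguments. For the noise free model, Mesters and Zwiernik (2024, Theorem 5.3) reduce to an orthogonal matrix by whitening and then compare Hessians of polynomials. Hyvärinen et al. (2023) give a related argument for smooth log-densities.

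In this paper we evaluate the vector $\mathbb E\{(u^\top X)(v^\top X)X\}$ with $u$ and $v$ in a basis dual to the columns of one mixing matrix, and read off its coefficients along the columns of the other. This matches the columns immediately. No characterization theorem, tensor uniqueness theorem, whitening, eigenvector or differentiation is used, and the same lines cover noise and rectangular matrices.

The closest calculation we know is Example 4.2 of Mesters and Zwiernik (2024). It contains the off-diagonal case of our identity for a $2\times2$ orthogonal matrix, after which those authors turn to Hessians for the general case. They also refer to Guay (2021) for an earlier treatment of third and fourth moments. The device of using linear independence to force products of matrix entries to vanish is familiar from nonlinear ICA (Hyvärinen et al., 2019). What we offer is a short complete proof for model (1) along these lines, and not a new principle of identification.

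Section 2 states the identifiability theorem and Section 3 applies it to consistency. Both results of Eloyan and Ghosh are false in their broadest literal reading, so each section gives the qualification needed and a counterexample. The proof of the main theorem is Appendix A, which does not depend on the other appendices.

## 2 Identifiability of the ICA Parameters

Following Forré (2026), we call a random variable *gaussian-free* if it is not distributed as a sum of two independent variables, one of which is normal with positive variance.

**Theorem 2.1.** *Let $X\stackrel d=AS+E\stackrel d=BG+\widetilde E$ be two representations of the form (1), where $A$ and $B$ are $n\times m$ matrices of full column rank and both $S$ and $G$ satisfy (2).*

*(a) Up to order, the columns of $A$ are positive multiples of the columns of $B$.*

*(b) We have $A=B$ and $S\stackrel d=G$ if and only if $\operatorname{cov}(E)=\operatorname{cov}(\widetilde E)$. In particular, the noise free model is fully identifiable.*

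*(c) If all components of $S$ and $G$ are gaussian-free, then $A=B$, $S\stackrel d=G$ and $\operatorname{cov}(E)=\operatorname{cov}(\widetilde E)$.*

See Appendix A for the proof. If "nongaussian" in Theorem 2.2 of Eloyan and Ghosh is understood as gaussian-free, their theorem is part (c). If it means only "not normally distributed", their theorem is false when the noise is unknown, because gaussian variation can be moved between the sources and the noise. This ambiguity is well known (Davies, 2004).

**Example 2.2.** Let $n=m$, let $S$ satisfy (2), and let $Z$ and $Z'$ be standard normal vectors, with all three independent. Then

$$I\,S+(Z+Z')=(\sqrt2\,I)\,G+Z',\qquad G=(S+Z)/\sqrt2 .$$

Since $\mathbb E(g_j^3)=2^{-3/2}\,\mathbb E(s_j^3)$, the vector $G$ satisfies (2) and its components are not normal. Both noise vectors have independent components, yet the mixing matrices differ.

The original proof obtains equality of the two noise distributions from its restatement of the theorem of Kagan et al., and that equality is what fails here. Part (b) shows that nothing else can fail. Theorem 2.1 therefore proves the conclusion of Eloyan and Ghosh for every pair of representations for which it is true.

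## 3 Consistency in the Semiparametric ICA Model

As in Section 3 of Eloyan and Ghosh (2011), take $n=m$ and $E=0$. We observe $X_i=AS_i$, $i=1,\ldots,T$, where the $S_i$ are independent copies of $S$, and we wish to estimate $W_0=A^{-1}$. The density $f_j$ of $s_j$ is approximated by a mixture

$$\widehat f_j(s)=\sum_{k=1}^{N_j}\frac{\theta_{jk}}{\sigma_j}\,\phi\Big(\frac{s-\mu_{jk}}{\sigma_j}\Big),\qquad \theta_{jk}\ge0,\quad\sum_k\theta_{jk}=1, \tag{3}$$

which has mean zero and variance one. Here $\phi$ is the standard normal density. The estimate $\widehat W$ is any maximizer of

$$L(W)=\sum_{i=1}^T\sum_{j=1}^m\log\widehat f_j\{(WX_i)_j\}+T\log|\det W|. \tag{4}$$

Write $D(p\|q)=\int p\log(p/q)$ and put

$$\Delta=\sum_{j=1}^mD(f_j\|\widehat f_j),\qquad \sigma=\min_j\sigma_j\le1 .$$

Thus $\Delta$ is the sum of the discrepancies that Eloyan and Ghosh minimize, and we read their convergence hypothesis as $\Delta\to0$.

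Let $d_T$ be the quadratic Wasserstein distance between the law of $S$ and the empirical law of $S_1,\ldots,S_T$. It is the minimum of $(\mathbb E\|S-S'\|^2)^{1/2}$ over all couplings $(S,S')$ of these two laws. Convergence in this distance is equivalent to weak convergence together with convergence of second moments (Villani, 2009, Theorem 6.9). Hence $d_T\to0$ almost surely by the strong law of large numbers. Vectors and matrices carry the Euclidean norm of their entries.

**Theorem 3.1.** *Suppose $A$ is nonsingular, $S$ satisfies (2), and the densities $f_j$ are bounded and have finite entropy. For every $\epsilon>0$ there is an $\eta>0$, depending only on $\epsilon$, $A$ and the $f_j$, such that for every sample and all mixtures (3) with mean zero and variance one,*

$$\Delta\le\eta\quad\text{and}\quad d_T\le\eta\,\sigma^{4m+2}\qquad\text{imply}\qquad\|\widehat W-W_0\|\le\epsilon. \tag{5}$$

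*In particular, the following hold even when the weights depend on the data.*

*(a) Suppose the bandwidths depend only on $N=(N_1,\ldots,N_m)$, and $\lim_{N\to\infty}\limsup_{T\to\infty}\Delta=0$ almost surely. Then*

$$\lim_{N\to\infty}\limsup_{T\to\infty}\|\widehat W-W_0\|=0\quad\text{almost surely}.$$

*(b) Suppose the mixtures vary with $T$ so that $\Delta\to0$ and $d_T/\sigma^{4m+2}\to0$ almost surely. Then $\widehat W\to W_0$ almost surely.*

The proof is in Appendix B, where we also check that the condition on $d_T$ in (b) holds whenever the bandwidths decrease slowly enough.

Theorem 3.1 of Eloyan and Ghosh lets both $N$ and $T$ tend to infinity without relating the two limits. Part (a) is their statement with $T\to\infty$ taken first. It does not need their conditions on the knots $\mu_{jk}$ or on the third moments of the mixtures. For an unrestricted joint limit, the statement fails.

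**Proposition 3.2.** *For $m=1$ and $A=1$, there are a bounded positive density $f$ with finite entropy and nonrandom mixtures (3), indexed by $T$, with the following properties. All these densities satisfy (2), the sets of knots are nested with mesh tending to zero, $\sigma\to0$ and $\Delta\to0$. Nevertheless, almost surely $|\widehat W-1|\ge1/2$ for all large $T$.*

The construction is in Appendix C. It concerns the hypotheses listed in their theorem. We make no claim about the particular mixtures produced by their EM algorithm.

## 4 Conclusion and Discussion

The third moments in (2) were introduced to fix the signs and the order of sources that a general characterization theorem had already separated. They also separate the sources, by a single comparison of coefficients, so the general theorem is not needed. The only ambiguity left is the exchange of gaussian components between sources and noise.

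The argument depends on skewness and does not replace the classical theory for symmetric sources. We have not tried to optimize the exponent $4m+2$ in Theorem 3.1.

## Appendix A: Proof of Theorem 2.1 in Section 2

*Proof.* Let $a_j$ and $b_j$ be the columns of $A$ and $B$, and put $\kappa_j=\mathbb E(s_j^3)$ and $\lambda_j=\mathbb E(g_j^3)$. For $u,v\in\mathbb R^n$,

$$\mathbb E\{(u^\top X)(v^\top X)X\}=\sum_j\kappa_j(u^\top a_j)(v^\top a_j)\,a_j .$$

To see this, expand the product in the independent centered summands $s_1a_1,\ldots,s_ma_m,E$. A term in which some summand occurs exactly once has mean zero, and the term cubic in $E$ has mean zero by symmetry. The same formula holds with $\lambda_j$ and $b_j$.

Choose $v_1,\ldots,v_m$ with $v_i^\top b_k=\delta_{ik}$, and let $c_{ij}=v_i^\top a_j$. Taking $u=v_i$ and $v=v_k$ in the two formulas gives

$$\sum_j\kappa_j\,c_{ij}c_{kj}\,a_j=\delta_{ik}\,\lambda_i\,b_i. \tag{6}$$

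For $i\ne k$, linear independence of the $a_j$ gives $c_{ij}c_{kj}=0$ for every $j$. So each column of the square matrix $(c_{ij})$ has at most one nonzero entry. For $i=k$ the right side is nonzero, so each row has at least one. Hence row $i$ has exactly one nonzero entry $c_i=c_{i\pi(i)}$, and $\pi$ is a permutation.

Now (6) reads $\kappa_{\pi(i)}c_i^2a_{\pi(i)}=\lambda_ib_i$. Multiplying by $v_i^\top$ gives $\kappa_{\pi(i)}c_i^3=\lambda_i$. Therefore $c_i>0$ and $a_{\pi(i)}=c_ib_i$, which proves (a).

Next, apply $v_i^\top$ to the two representations:

$$c_is_{\pi(i)}+v_i^\top E\ \stackrel d=\ g_i+v_i^\top\widetilde E .$$

A normal characteristic function has no zeros, so the normal term with the smaller variance can be cancelled from both sides. If the two variances differ, the result shows that $s_{\pi(i)}$ or $g_i$ is not gaussian-free. Thus the variances agree under the hypothesis of (c), as they do when $\operatorname{cov}(E)=\operatorname{cov}(\widetilde E)$. In either case cancellation leaves $c_is_{\pi(i)}\stackrel d=g_i$.

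The unit variances in (2) give $c_i=1$. Then $\kappa_{\pi(i)}=\lambda_i$, and since both sequences are strictly increasing, $\pi$ is the identity. Hence $A=B$ and $s_i\stackrel d=g_i$ for all $i$, so $S\stackrel d=G$ by independence.

Finally, $\operatorname{cov}(X)=AA^\top+\operatorname{cov}(E)=BB^\top+\operatorname{cov}(\widetilde E)$, so $A=B$ forces equal noise covariances. This completes (b) and (c). □

## Appendix B: Proof of Theorem 3.1 in Section 3

*Proof.* To prove (5), it suffices to take a nonrandom sequence of samples and mixtures along which $\Delta\to0$ and $d_T/\sigma^{4m+2}\to0$, and to show that $\widehat C=\widehat WA\to I$. Write $d=d_T$ and note that $d\to0$. The estimates below hold far enough along the sequence, and $K$ denotes constants depending only on $f_1,\ldots,f_m$.

Let $(S,S')$ be a coupling attaining $d$, let $q(s)=\prod_j\widehat f_j(s_j)$, and let $H=-\sum_j\int f_j\log f_j$. For a nonsingular matrix $C$ with rows $c_j^\top$, let $p_C$ be the density of $CS$ and put

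$$\ell(C)=\mathbb E\log q(CS)+\log|\det C|,\qquad \ell_T(C)=\mathbb E\log q(CS')+\log|\det C| .$$

Since $\ell_T(WA)=L(W)/T+\log|\det A|$, we have $\ell_T(\widehat C)\ge\ell_T(I)$. A change of variables gives

$$\ell(C)=-H-D(p_C\|q),\qquad \ell(I)=-H-\Delta. \tag{7}$$

*Step 1: comparing $\ell_T$ with $\ell$.* Each mixture $h=\widehat f_j$ satisfies

$$h(s)\le\frac{2}{\sigma(1+s^2)},\qquad |(\log h)'(s)|\le\frac{1+|s|}{\sigma^2}. \tag{8}$$

Indeed, unit variance gives $\sum_k\theta_{jk}\mu_{jk}^2\le1$ and $\sigma_j\le1$. The first bound then follows from $1+s^2\le1+2\mu_{jk}^2+2(s-\mu_{jk})^2$, together with $\phi(z)\le0.4$ and $z^2\phi(z)\le0.3$. For the second,

$$\sigma_j^2|h'(s)|\le\sum_k\theta_{jk}|s-\mu_{jk}|\,\frac1{\sigma_j}\phi\Big(\frac{s-\mu_{jk}}{\sigma_j}\Big)\le h(s)\sum_k\theta_{jk}|s-\mu_{jk}|\le h(s)(1+|s|).$$

The middle step is Chebyshev's sum inequality, which applies because the kernel decreases in $|s-\mu_{jk}|$. By (8), the mean value theorem and the Cauchy-Schwarz inequality,

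$$|\ell_T(C)-\ell(C)|\le\sigma^{-2}\sum_j\mathbb E\big\{(1+|c_j^\top S|+|c_j^\top S'|)\,|c_j^\top(S-S')|\big\}\le K\sigma^{-2}(1+\|C\|^2)\,d. \tag{9}$$

Combining a linear bound on the score of a gaussian mixture with a coupling in this way is an idea of Polyanskiy and Wu (2016).

*Step 2: a rough bound on $\widehat C$.* Let $M$ bound all the $f_j$. A unit vector $u$ has a coordinate of modulus at least $m^{-1/2}$. Conditioning on the other sources gives

$$P(|u^\top S|\le r)\le2M\sqrt m\,r\qquad(r>0). \tag{10}$$

With $\delta=1/(32M\sqrt m)$ it follows that, uniformly in $u$,

$$P(|u^\top S'|\le\delta)\le P(|u^\top S|\le2\delta)+d^2/\delta^2\le1/4 .$$

Hadamard's inequality $|\det C|\le\prod_j\|c_j\|$ and the first bound in (8) now give

$$\begin{aligned}\ell_T(C)&\le\sum_j\Big\{\log\frac2\sigma+\log\|c_j\|-\frac34\log(1+\delta^2\|c_j\|^2)\Big\}\\&\le K+m\log\frac1\sigma-\frac12\sum_j\log(1+\|c_j\|).\end{aligned}$$

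In particular the likelihood vanishes at infinity, so a maximizer exists. By (7) and (9), $\ell_T(\widehat C)\ge\ell_T(I)\ge-H-1$. Hence $\|\widehat C\|\le K\sigma^{-2m}$.

*Step 3: passing to the limit.* Using (7), and then (9) at both $I$ and $\widehat C$,

$$D(p_{\widehat C}\|q)=\Delta+\ell(I)-\ell(\widehat C)\le\Delta+K\sigma^{-4m-2}d\to0 .$$

Also $D(p_I\|q)=\Delta\to0$. Pinsker's inequality $\|p-q\|_1^2\le2D(p\|q)$ shows that the law of $\widehat CS$ tends to that of $S$ in total variation.

Consequently $P(|\widehat c_j^{\,\top}S|\le2)\to P(|s_j|\le2)\ge3/4$, and (10) shows that the rows $\widehat c_j$ stay bounded. Every limit point $C$ of $\widehat C$ satisfies $CS\stackrel d=S$. It is nonsingular because $CC^\top=I$, so $C=I$ by Theorem 2.1(b). This proves (5). Part (b) follows directly, and part (a) follows because $d_T\to0$ almost surely while $\sigma$ is fixed for each $N$. □

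To see that slowly decreasing bandwidths satisfy the condition in (b), choose increasing integers $T_k$ with $P(\sup_{T\ge T_k}d_T>4^{-k})\le2^{-k}$. If $\sigma^{4m+2}\ge2^{-k}$ for $T_k\le T<T_{k+1}$, then $d_T/\sigma^{4m+2}\to0$ almost surely by the Borel-Cantelli lemma.

## Appendix C: Proof of Proposition 3.2 in Section 3

*Proof.* Let $y$ take two values and have mean zero, variance $1/2$ and positive third moment. Let $z$ be an independent standard normal variable, and let $f$ be the density of $y+z/\sqrt2$.

For $k\ge2$ put $\sigma=e^{-k}$. Consider the density $h$ of

$$y+(1/2-\sigma^2)^{1/2}\xi+\sigma z,$$

where $\xi$ is an independent standardized symmetric binomial variable. It is a mixture (3) with the same first three moments as $f$. As the number of trials grows, $h\to f$ pointwise by the central limit theorem. The convergence is uniform on compact sets because these densities have a common Lipschitz constant. Jensen's inequality gives

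$$-(1+s^2)/(2\sigma^2)\le\log\{\sqrt{2\pi}\,\sigma h(s)\}\le0,$$

so $D(f\|h)\to0$ by dominated convergence. We may therefore choose $h=h_k$ with $D(f\|h_k)\le1/k$ and $|h_k-f|\le1/k$ on $[-k,k]$.

Let $\psi_k$ be the symmetric mixture with bandwidth $\sigma$, knots $\pm1/k$ and $\pm k$, and variance one. It exists because $k^{-2}<1-\sigma^2<k^2$. The knots $\pm k$ carry total weight at most $k^{-2}$, so the knot $1/k$ has weight at least $1/4$. The mixture

$$q_k=(1-1/k)\,h_k+\psi_k/k$$

satisfies (2), and $D(f\|q_k)\le1/k-\log(1-1/k)\to0$. Inserting knots of weight zero makes the sets of knots nested, with mesh tending to zero.

Fix nonzero observations $x_1,\ldots,x_T$. The likelihood $l_k(w)=|w|^T\prod_iq_k(wx_i)$ is continuous and vanishes at $0$ and at infinity, so it has a maximizer. For $w\in[1/2,2]$ the points $wx_i$ lie in a fixed compact set not containing $0$, on which $\psi_k\to0$ uniformly. Thus $l_k$ is bounded on $[1/2,2]$ uniformly in $k$.

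On the other hand, at $w=1/(kx_1)$ we have $q_k(wx_1)\ge\phi(0)e^k/(4k)$, and $q_k(wx_i)\ge f(0)/2$ for every $i$ when $k$ is large. Hence $l_k(w)\ge c\,e^kk^{-T-1}\to\infty$, where $c>0$ depends only on the sample.

It follows that for all large $k$ no maximizer lies in $[1/2,2]$. Choose an increasing sequence $k(T)$ such that this holds at $k=k(T)$ with probability at least $1-T^{-2}$, and use the mixture $q_{k(T)}$ at sample size $T$. The Borel-Cantelli lemma completes the proof. □
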